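# Local volatility as a limit of semistatic robust indifference valuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor with exponential utility, uncertain about drift and volatility, trades a stock at $N$ dates and holds vanilla options of all these maturities. We determine exactly when her indifference prices of exotic options converge, for all risk aversions of order $o(N)$, to those of Dupire's local volatility model. The criterion is an explicit inequality between her beliefs and the local volatility, together with a condition on her volatility band. When the inequality fails, she pays for jumps that occur in none of her models. This happens even for Black–Scholes beliefs and a flat smile. For risk aversion of order $N$ we compute the leading term of the bid–ask spread, and for larger risk aversion we recover the model-free bounds.

## 1. Introduction

There are two halves to this paper, one about entropy and one about prices. The first studies, for large $N$, the ***robust entropy***
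$$\mathcal E_N(Q):=\inf_{P\in\mathcal P_N}\mathcal E(Q|P),\qquad Q\in\mathcal M_N .$$
Here $\mathcal E(Q|P)$ is the relative entropy, and $\mathcal P_N$ is a set of discretised diffusion models with uncertain drift and volatility. The set $\mathcal M_N$ consists of the martingale laws on the dates $k/N$ that have the marginals of a local volatility model $dS=\sqrt{a(t,S)}\,dW$. In Section 2 we show that $\min\mathcal E_N/N$ converges to the value of a convex problem, which divides the variance implied by the marginals between diffusion and jumps. We also find exactly when all near-minimisers converge to the local volatility model (Theorem 2.2).

The motivation is a question left open by Owari [19]. He showed that when all vanilla options are traded, robust utility indifference prices lie within the model-free bounds of [4]. He left open how much narrower they are, and how the set of priors should be chosen. Section 3 answers these questions for exponential utility as $N\to\infty$. There are three regimes for the risk aversion $\alpha$.

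- **$\alpha=o(N)$, including fixed $\alpha$.** Suppose for simplicity that the investor believes in a single volatility function $\sigma(x)$. Then her buying and selling prices converge to the local volatility price, uniformly over bounded Lipschitz claims, ***if and only if***
$$\int_x^{x'}(x'-z)\Big(\frac1{\sigma(z)^2}-\frac1{a(t,z)}\Big)dz\le\frac12\Big(\int_x^{x'}\frac{dz}{\sigma(z)}\Big)^2\quad\text{for all }t,x,x'.\tag{1.1}$$
Otherwise even her buying price of a gap option stays away from zero. Theorem 3.1 gives the criterion with a volatility band.
- **$\alpha=\ell N$.** Under a strict form of the criterion, the bid–ask spread of a smooth claim with gamma $\Gamma$ is asymptotically
$$\frac\ell2\,\mathbb E\int_0^1a(t,S_t)^2\operatorname{Var}(\Gamma_t\mid S_t)\,dt+o(\ell),$$
whatever the beliefs (Theorem 3.5).
- **$\alpha/N\to\infty$.** The indifference prices approach the model-free bounds (Theorem 3.6).

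**Related literature.** Dupire's model [8] is known to be canonical among strong Markov martingales [17], and to be the limit of concatenated Bass martingales [1]. Kay [15] constructs martingales with given marginals by minimising mutual information, which corresponds to Bachelier beliefs, and studies their continuous-time limit. These works select one model. An indifference price depends on all near-minimisers, Markov or not. Entropy minimisation was linked to optimal semistatic portfolios, in two periods, in [18].

The limit of $\mathcal E(Q|P)/N$ for two diffusions is Gantert's specific relative entropy [12], see also [3]. Benamou et al. [5] prove convergence of the values of discretised entropic semimartingale transport. They have two penalised marginals and impose a moment constraint that excludes jumps. Here the marginals are exact at every date, and the question is whether jumps occur. Risk aversion proportional to $N$ is studied in [6, 7], without a full set of options at each date.

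Some ideas come from elsewhere. Inequalities of the shape (1.1) describe subhedges of variance swaps in [14]. The forward equation with jumps goes back to [2]. Squared gamma governs the expansions in [13], and conditioning gamma on the spot is Dupire's prescription for the vanilla hedge [9]. Fitting a diffusion to what remains of the marginals, as in our proof of Theorem 3.6, is a device of Hobson [20]. As far as we know, the criterion, the jump phenomenon for calibrated prices and the results on the other two regimes are new.

## 2. Robust Entropy of Calibrated Martingales

### 2.1 Preliminaries

Throughout, $N$ runs through the powers of $2$, $t_k=k/N$, and $\sum_k$ runs over $0\le k<N$. The letter $C$ denotes a constant that may change from line to line.

Fix a smooth $\psi:\mathbb R\to\mathbb R$ with $\psi'>0$ and $\kappa:=\psi''/\psi'\in C_b^\infty$. Prices take values in $I:=\psi(\mathbb R)$, and $\phi:=\psi^{-1}$. The main examples are $\phi(x)=x$ and $\phi(x)=\log x$. We have
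$$\phi''=-\kappa(\phi)\phi'^2,\qquad |x|+\phi'(x)\le Ce^{C|\phi(x)|}.\tag{2.1}$$
A function of time and of one or more prices is ***regular*** if it is of class $C_b^\infty$ after the substitution $x=\psi(y)$. We write $\iint$ for the Lebesgue integral over $[0,1]\times I$.

**Regular models.** A ***regular model*** consists of a regular $\tilde A$ with $\inf\tilde A>0$ and a nonnegative $\nu\in C_c^\infty([0,1]\times I^2)$. Its generator is
$$\mathcal L_tf(x)=\frac{\tilde A(t,x)}{2\phi'(x)^2}f''(x)+\int_I\big\{f(x')-f(x)-f'(x)(x'-x)\big\}\nu(t,x,x')\,dx'.$$
In the variable $\phi(x)$ this is a uniformly elliptic diffusion with $C_b^\infty$ coefficients, interrupted by jumps of bounded size and rate. We use three classical facts. See [11, Ch. 1, 2, 9] for the diffusion part; the jump part is a bounded perturbation.

- **(P1)** The martingale problem is well posed. The variable $\sup_t|\phi(S_t)|$ has all exponential moments, so $S$ is a martingale.
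- **(P2)** The backward equation with regular terminal data has a regular solution. By duality, the forward equation has at most one weakly continuous solution in signed measures of bounded total variation with a given initial value.
- **(P3)** The diffusion part has a smooth positive transition density. Started from $x$ at time $t$, its rescaled increment $(\phi(S_{t+h})-\phi(x))/\sqrt h$ has a density within $Ch^{1/4}e^{-z^2/C}$ of that of $\mathcal N(0,\tilde A(t,x))$. Here $C$ depends only on $\inf\tilde A$ and on bounds for the coefficients and their derivatives.

**The market.** Fix a regular $A$ with $\inf A>0$, and put $a:=A/\phi'^2$. Let $Q^a$, with expectation $\mathbb E^a$, be the regular model $(A,0)$ started at $s_0\in I$. Denote its marginals by $\mu_t$, their densities by $\rho(t,\cdot)$, and its call prices by $\mathsf C(t,x)$. Thus $\mathsf C_{xx}=\rho$ and $2\mathsf C_t=a\rho$.

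Let $X_1,\dots,X_N$ be the coordinates of $I^N$, with filtration $(\mathcal F_k)$. Put $X_0=s_0$, $Y_k=\phi(X_k)$ and $\Delta X_k=X_{k+1}-X_k$. Let $\mathcal M_N$ be the weakly compact convex set of laws under which $X$ is a martingale with $X_k\sim\mu_{t_k}$ for all $k$.

For a continuous-time law $R$, we write $R_N$ for the law of $(S_{t_k})_k$. We say that $Q_N$ ***converges to*** $Q^a$ if the laws of the linearly interpolated paths converge weakly in $C([0,1];I)$.

For a bounded Borel function $g$ on $[0,1]\times I$, put
$$B_g(t,x,x'):=\int_x^{x'}(x'-z)\,g(t,z)\,\phi'(z)^2dz,\qquad D(x,x'):=(\phi(x')-\phi(x))^2+B_1(x,x').$$
Clearly $|B_g|\le\|g\|_\infty B_1$. If $g$ is uniformly continuous in $(t,\phi(x))$, the boundedness of $\kappa$ gives
$$B_g(t,x,x')=\tfrac12\big(g(t,x)+o(1)\big)(\phi(x')-\phi(x))^2\tag{2.2}$$
uniformly as $\phi(x')-\phi(x)\to0$. We abbreviate $D_k:=D(X_k,X_{k+1})$.

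**Lemma 2.1.**

1. *The variables $\max_k|Y_k|$ and $\sum_kD_k$ are bounded in $L_2(Q)$, uniformly in $N$ and $Q\in\mathcal M_N$.*
2. *For bounded continuous $g$, the number $\mathbb E_Q\sum_kB_g(t_k,X_k,X_{k+1})$ does not depend on $Q\in\mathcal M_N$, and it tends to $\frac12\iint gA\rho$.*

*Proof.* By (2.1), the functions $e^{\pm p\phi}$ are convex for $p\ge\|\kappa\|_\infty$. Doob's inequality and (P1) then bound all exponential moments of $\max_k|Y_k|$. Burkholder's inequality bounds all moments of $\sum_k(\Delta X_k)^2$. Since $D_k\le Ce^{C\max_j|Y_j|}(\Delta X_k)^2$, this proves (1).

For (2), let $G_k''=g(t_k,\cdot)\phi'^2$. The $k$th summand is $G_k(X_{k+1})-G_k(X_k)-G_k'(X_k)\Delta X_k$. Its mean is $(\mu_{t_{k+1}}-\mu_{t_k})(G_k)$, which equals $\frac12\mathbb E^a\int_{t_k}^{t_{k+1}}g(t_k,S_t)A(t,S_t)\,dt$ by Itô's formula. ∎

### 2.2 The functionals

Fix $\underline b\le\overline b$ and $0<\underline v\le\overline v$. Let $\mathcal P_N$ be the set of laws on $I^N$ under which, for each $k$, the law of $\Delta Y_k$ given $\mathcal F_k$ is a mixture of the laws
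$$\mathcal N(b/N,v/N),\qquad b\in[\underline b,\overline b],\quad v\in[\underline v,\overline v].\tag{2.3}$$
These are discretisations of $d\phi(S)=b_t\,dt+\sqrt{v_t}\,dW$ with path-dependent $b$ and $v$.

The set $\mathcal P_N$ is tight. It is defined by the inequalities $\mathbb E_P[g\cdot(f(\Delta Y_k)-\max_{b,v}\mathcal N(b/N,v/N)(f))]\le0$, where $f\in C_b(\mathbb R)$ and $g\ge0$ is a bounded continuous function of $X_1,\dots,X_k$. Hence it is convex and weakly compact, and $\mathcal E_N$ is lower semicontinuous. By (P3), $\mathcal E_N(Q^a_N)<\infty$. Put
$$\gamma_N(Q):=\mathcal E_N(Q)-\min_{\mathcal M_N}\mathcal E_N .$$
A sequence $Q_N\in\mathcal M_N$ is ***nearly optimal*** if $\gamma_N(Q_N)=o(N)$.

The limiting costs of a variance $r$ and of a jump from $x$ to $x'$ are
$$F(r):=\min_{v\in[\underline v,\overline v]}\frac12\Big(\frac rv-1-\log\frac rv\Big),\qquad c(x,x'):=\frac{(\phi(x')-\phi(x))^2}{2\overline v},$$
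with $F(0)=\infty$. The minimum is attained at the point $v(r)$ of $[\underline v,\overline v]$ nearest to $r$. The function $F$ is convex, and $2F'(r)=1/v(r)-1/r$. For $g<1/\overline v$,
$$\Lambda(g):=\sup_{r>0}\big(\tfrac12gr-F(r)\big)=\max_{v\in[\underline v,\overline v]}\big(-\tfrac12\log(1-vg)\big).$$

Let $\Xi:=[0,1]\times\{(x,x')\in I^2:x\ne x'\}$. For a positive Radon measure $n$ on $\Xi$, define the measure
$$L_n(dt,dz):=\int_{x,x'}|x'-z|\,\mathbf 1_{\{z\text{ lies between }x\text{ and }x'\}}\,n(dt,dx,dx')\,dz .$$
Call $n$ ***feasible*** if $L_n$ has a density, again written $L_n$, with $2L_n\le a\rho$. In that case put $A_n:=A-2\phi'^2L_n/\rho$. This is the diffusive variance that remains when $n$ is the mean measure of the jumps. For bounded Borel $g$,
$$\int B_g\,dn=\tfrac12\iint g\,(A-A_n)\rho.\tag{2.4}$$
The limit functional is
$$\mathcal J(n):=\iint F(A_n)\rho+\int c\,dn,\qquad n\text{ feasible}.$$

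For $Q\in\mathcal M_N$, let $n^Q$ be the restriction to $\Xi$ of $\mathbb E_Q\sum_k\delta_{(t_k,X_k,X_{k+1})}$. By Lemma 2.1(1), these measures are vaguely relatively compact. If $n^{Q_N}\to n$ vaguely, then
$$\int\theta\,dn^{Q_N}\to\int\theta\,dn\tag{2.5}$$
for every continuous $\theta$ such that $|\theta|\le CD$ and $\theta=o(D)$ uniformly as $\phi(x')-\phi(x)\to0$. Indeed, a small neighbourhood of the diagonal contributes uniformly little. The region $|\phi(x)|\vee|\phi(x')|>r$ contributes at most $C\,\mathbb E_{Q_N}[\mathbf 1_{\{\max|Y_k|>r\}}\sum_kD_k]\le C/r$.

### 2.3 A Limit Result

Put $w:=2F'(A)=1/v(A)-1/A$. This function is bounded and uniformly continuous in $(t,\phi(x))$, and $\sup w<1/\overline v$. Consider the conditions
$$B_w(t,x,x')\le c(x,x')\quad\text{for all }t,x,x',\tag{J}$$
$$A(t,x)\notin(\underline v,\overline v)\quad\text{for all }t,x.\tag{V}$$
If $\underline v=\overline v$, then (V) is void, and (J) is (1.1) with $\sigma=\sqrt{\overline v}/\phi'$.

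**Theorem 2.2 (Diffusion or jumps).**

1. *We have $N^{-1}\min_{\mathcal M_N}\mathcal E_N\to\min\mathcal J$. If $(Q_N)$ is nearly optimal, every vague limit point of $(n^{Q_N})$ minimises $\mathcal J$.*
2. *If (J) holds, $n=0$ is the only minimiser. If (J) fails, every minimiser charges $\{B_w>c\}$, and every nearly optimal sequence satisfies*
$$\liminf_N\mathbb E_{Q_N}\big[1\wedge\max\nolimits_k|\Delta X_k|\big]>0.\tag{2.6}$$
3. *All nearly optimal sequences converge to $Q^a$ if and only if (J) and (V) hold.*

We also need calibrated models that are not Markov. A ***simple claim*** is $\Psi=f(S_{\tau_1},\dots,S_{\tau_d})$, with $f$ regular and dyadic dates $0<\tau_1<\dots<\tau_d\le1$. Write its $Q^a$-value at time $t$ as $f(t,\mathbf x,S_t)$, where $\mathbf x$ lists the fixings made so far. By (P2), this function is regular between fixing dates. Its ***gamma*** is $\Gamma:=f_{xx}$.

Let $\mathcal O$ be the disjoint union of the sets $(\tau_j,\tau_{j+1})\times I^j\times I$ for $1\le j<d$. On $\mathcal O$, let $\varrho(t,\mathbf x,x)$ be the joint $Q^a$-density of the fixings and $S_t$. It is smooth and positive. Call $T\in C_c^\infty(\mathcal O)$ ***admissible*** if $\int T\,d\mathbf x=0$ for all $(t,x)$.

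**Proposition 2.3.** *Let $T$ be admissible. For small $|\varepsilon|$ there is a continuous martingale law $R^\varepsilon$ with marginals $(\mu_t)$ such that*
$$\mathbb E_{R^\varepsilon}\Psi=\mathbb E^a\Psi+\frac\varepsilon2\int_{\mathcal O}T\Gamma,\qquad\limsup_N\frac{\mathcal E_N(R_N^\varepsilon)}N\le\mathcal J(0)+\frac{\varepsilon^2}4\int_{\mathcal O}\frac{T^2}{a^2\varrho}+O(|\varepsilon|^3).$$
*If $A\in(\underline v,\overline v)$ on the support of $T$, the last bound can be replaced by $\mathcal J(0)$.*

*Given a nonempty open set $O\subset(0,1)\times I$, one can choose $\Psi$ with $f\in C_c^\infty(I^2)$, and an admissible $T$ supported in $\{(t,x)\in O\}$, such that $\int_{\mathcal O}T\Gamma>0$.*

### 2.4 Proofs of Theorem 2.2 and Proposition 2.3

We begin with a lower and an upper estimate for the entropy.

**Lemma 2.4.** *Fix $\lambda\in(0,1)$. For each $N$, let $g_k$ be $\mathcal F_k$-measurable and $\theta_k$ be $\mathcal F_{k+1}$-measurable, with*
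$$-C\le g_k\le\lambda/\overline v,\qquad-CD_k\le\theta_k\le\lambda\,c(X_k,X_{k+1}).$$
*Suppose that for every $r$, $N\big(\theta_k-\frac12g_k(\Delta Y_k)^2\big)\to0$ uniformly in $k$ and on $\{\sqrt N|\Delta Y_k|\le r\}$. Then, uniformly in $Q\in\mathcal M_N$,*
$$\frac{\mathcal E_N(Q)}N\ge\mathbb E_Q\sum\nolimits_k\Big(\theta_k-\frac{\Lambda(g_k)}N\Big)-o(1).$$

*Proof.* Let $P\in\mathcal P_N$ with $Q\ll P$. The chain rule and the Donsker–Varadhan inequality give
$$\mathcal E(Q|P)\ge\mathbb E_Q\sum\nolimits_k\big(N\theta_k-\log\mathbb E_P[e^{N\theta_k}\mid\mathcal F_k]\big).$$
The conditional expectation is at most the supremum of the integrals of $e^{N\theta_k}$ against the laws (2.3). In the variable $z=\sqrt N\Delta Y_k$, these laws are $\mathcal N(b/\sqrt N,v)$. The integrand is at most $e^{\lambda z^2/2\overline v}$, which is uniformly integrable for them. Hence the supremum is $e^{\Lambda(g_k)}+o(1)$ uniformly, and $e^{\Lambda(g_k)}$ is bounded away from zero. ∎

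**Lemma 2.5.** *Let $h=1/N$, and let $q$ be the law of $\phi(S_{t+h})-\phi(x)$ in a regular model $(\tilde A,\nu)$ started from $x$ at time $t$. There is a mixture $p$ of the laws (2.3), depending continuously on $\tilde A(t,x)$, such that*
$$\mathcal E(q|p)\le F(\tilde A(t,x))+\int c(x,x')\nu(t,x,x')\,dx'+o(1).$$
*The error is uniform in $(t,x)$. For $\nu=0$, it is also uniform over models with a common constant in (P3) and common bounds on $\tilde A$ and $1/\tilde A$.*

*Proof.* Put $b=\underline b$, and take $p=p^0+p^1$ with
$$p^0=(1-h)\,\mathcal N\big(bh,v(\tilde A(t,x))h\big),\qquad p^1=h\,\mathcal N(bh,\overline vh).$$
Write $q=q^0+q^1$, where $q^0$ comes from the paths without a jump. By the log-sum inequality, $\mathcal E(q|p)\le\sum_i\int q^i\log(q^i/p^i)$.

The density $q^0$ lies between $e^{-Ch}$ times and $1$ times that of the diffusion part. By (P3) and dominated convergence, the term $i=0$ tends uniformly to the entropy of $\mathcal N(0,\tilde A)$ relative to $\mathcal N(0,v(\tilde A))$. This is $F(\tilde A(t,x))$.

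Decompose $q^1$ at the last jump. The jump kernel has a bounded density, and by (P3) the diffusion density has a bounded integral in its starting point. Hence $q^1\le Ch$, and for small $h$,
$$\int q^1\log\frac{q^1}{p^1}\le\frac1{2\overline vh}\int(y-bh)^2q^1(y)\,dy .$$
Realise the jumps by thinning a Poisson clock of constant rate. Two or more rings contribute $O(h^2)$ to the last integral. Given one ring, the diffusive displacement is $O(\sqrt h)$ in $L_2$. As $\nu$ is uniformly continuous with compact support, the right-hand side tends uniformly to $\int c\,\nu\,dx'$. ∎

*Proof of Proposition 2.3.* Let $\Pi_{r,t}$ be the $Q^a$-transition operator, acting on measures, of the Markov process formed by the fixings and the current price. Put
$$\eta_t:=\frac12\int_0^tT_{xx}(r)\,\Pi_{r,t}\,dr .$$
Then $\eta$ is smooth on $\mathcal O$ and solves $\partial_t\eta=\frac12(a\eta+T)_{xx}$. Since $|T_{xx}|\le C\varrho$ and $\varrho_r\Pi_{r,t}=\varrho_t$, we have $|\eta|\le C\varrho$. Since $T$ is admissible and $S$ is itself Markov, $\int\eta\,d\mathbf x=0$.

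For small $|\varepsilon|$, put
$$\tilde\varrho:=\varrho+\varepsilon\eta>0,\qquad\tilde a:=a+\varepsilon T/\tilde\varrho,\qquad\tilde A:=\phi'^2\tilde a,$$
with $\tilde a=a$ before $\tau_1$ and after $\tau_d$. Between fixing dates, $(\tilde A,0)$ is a regular model, with bounds uniform in $\mathbf x$. Let $R^\varepsilon$ be the martingale law obtained by concatenating these models.

We have $\partial_t\tilde\varrho=\frac12(\tilde a\tilde\varrho)_{xx}$. By (P2), applied on each interval in turn, $\tilde\varrho$ is the joint density under $R^\varepsilon$. So $R^\varepsilon$ has marginals $(\mu_t)$, and
$$\mathbb E_{R^\varepsilon}\Psi-\mathbb E^a\Psi=\frac\varepsilon2\int_{\mathcal O}T_{xx}f=\frac\varepsilon2\int_{\mathcal O}T\Gamma .$$

By Lemma 2.5 and the chain rule, $\limsup_N\mathcal E_N(R^\varepsilon_N)/N\le\mathbb E_{R^\varepsilon}\int_0^1F(\tilde A)\,dt$. Admissibility gives $\int_{\mathcal O}F'(A)(\tilde A-A)\tilde\varrho=0$, so this bound equals
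$$\mathcal J(0)+\int_{\mathcal O}\big\{F(\tilde A)-F(A)-F'(A)(\tilde A-A)\big\}\tilde\varrho .$$
Both entropy estimates follow, because $F''(r)\le1/(2r^2)$ almost everywhere and $F=0$ on $[\underline v,\overline v]$.

For the last assertion, pick $(\tau_2,x_*)\in O$ with $\tau_2$ dyadic, and let $\tau_1=\tau_2/2$. Choose $\vartheta,g\in C_c^\infty(I)$ with $\vartheta\ne0$, $\int\vartheta=0$ and $g''(x_*)>0$. Let $\Psi=\vartheta(S_{\tau_1})g(S_{\tau_2})$ and $T=\vartheta(x_1)\chi(t,x)$. Here $\chi\ge0$ is a nonzero bump function supported in $\{t<\tau_2\}$, close to $(\tau_2,x_*)$. By (P2), the gamma of $g(S_{\tau_2})$ is positive there. Hence $\int_{\mathcal O}T\Gamma>0$. ∎

*Proof of Theorem 2.2(1): the lower bound.* Let $Q_N\in\mathcal M_N$, and pass to a subsequence along which $n^{Q_N}\to n$. We show that $n$ is feasible and that
$$\liminf_N\mathcal E_N(Q_N)/N\ge\mathcal J(n).\tag{2.7}$$
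For nonnegative $g\in C_c([0,1]\times I)$, vague convergence and Lemma 2.1(2) give
$$\int g\phi'^2\,dL_n=\int B_g\,dn\le\tfrac12\iint gA\rho .$$
So $n$ is feasible.

Let $\chi_\delta$ be a continuous $[0,1]$-valued function of $|\phi(x')-\phi(x)|$, equal to $0$ below $\delta$ and to $1$ above $2\delta$. Take $\lambda\in(0,1)$ and $g\in C_c([0,1]\times I)$ with $\sup g<\lambda/\overline v$. By (2.2), for small $\delta$,
$$\theta:=B_g+\chi_\delta(\lambda c-B_g)\le\lambda c .$$
Apply Lemma 2.4 with $\theta_k=\theta(t_k,X_k,X_{k+1})$ and $g_k=g(t_k,X_k)$. With Lemma 2.1(2) and (2.5), we get
$$\liminf_N\frac{\mathcal E_N(Q_N)}N\ge\iint\big(\tfrac12gA-\Lambda(g)\big)\rho+\int\chi_\delta(\lambda c-B_g)\,dn .$$
Let $\delta\downarrow0$ and then $\lambda\uparrow1$. By (2.4), the right-hand side becomes $\iint(\frac12gA_n-\Lambda(g))\rho+\int c\,dn$.

By bounded almost everywhere approximation, we may now take $g=2F'(A_n\vee\varepsilon)$ with $0<\varepsilon<\underline v$. Then $\frac12gA_n-\Lambda(g)\ge F(A_n\vee\varepsilon)$, which increases to $F(A_n)$ as $\varepsilon\downarrow0$. This proves (2.7). ∎

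*Proof of Theorem 2.2(1): the upper bound.* In view of (2.7), it remains to show that for every feasible $n$ with $\mathcal J(n)<\infty$,
$$\limsup_NN^{-1}\min\mathcal E_N\le\mathcal J(n).\tag{2.8}$$

Suppose first that $n$ has a smooth density with compact support in $\Xi\cap\{0<t<1\}$, and that $\inf A_n>0$. Then
$$L_n(t,z)=\int_{\mathbb R}\int_0^1(1-r)e^2\,n(t,z-re,z+(1-r)e)\,dr\,de$$
is smooth with compact support. So $(A_n,n/\rho)$ is a regular model. Its generator satisfies $\mu_t(\mathcal L_tf)=\mu_t(\frac12af'')$, by the definition of $A_n$. By (P2), it has marginals $(\mu_t)$. Lemma 2.5 and the chain rule now give (2.8).

A general $n$ is reduced to this case in three steps.

*Truncation.* By feasibility, $n$ does not charge the times $0$ and $1$. Let $n'=(1-\varepsilon)n|_K$, with $K$ compact in $\Xi\cap\{0<t<1\}$. Then $A_{n'}\ge\varepsilon A$. As $\varepsilon\downarrow0$ and $K$ increases, $A_{n'}\downarrow A_n$ and $F(A_{n'})\le F(A_n)\vee F(A)$. Hence $\mathcal J(n')\to\mathcal J(n)$.

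*Smoothing in time and position.* Mollify $n'$ in $(t,x)$, keeping the jump size $x'-x$ fixed. This mollifies $L_{n'}$. Since $a\rho$ is continuous and positive, the remaining variance stays above $\varepsilon A/2$ for narrow mollifiers. By bounded convergence, $\mathcal J$ changes arbitrarily little.

*Smoothing the jump size.* The measure now has a bounded density in $(t,x)$. The kernel defining $L_n$ is $1$-Lipschitz in $x'$. So a further mollification in $x'$ changes $L_n$ uniformly little, and again $\mathcal J$ changes arbitrarily little. ∎

*Proof of Theorem 2.2(2).* By (2.4),
$$\mathcal J(n)-\mathcal J(0)=\int(c-B_w)\,dn+\iint\big\{F(A_n)-F(A)-F'(A)(A_n-A)\big\}\rho,\tag{2.9}$$
and the last term is nonnegative.

Suppose (J) holds. Then $0$ is a minimiser, and both terms vanish at any minimiser $n$. Where $w\ne0$, the function $F$ is strictly convex near $A$, so $A_n=A$ almost everywhere on that set. By (2.4), $\int B_w\,dn=0$. Hence $\int c\,dn=0$, and $n=0$.

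Suppose (J) fails. Take a smooth bump $n_0\ge0$ supported in the nonempty open set $\{B_w>c,\ 0<t<1\}$. For small $\varepsilon>0$, the measure $\varepsilon n_0$ is feasible. The first term of (2.9) is then a negative multiple of $\varepsilon$, and the second is $O(\varepsilon^2)$. So $\min\mathcal J<\mathcal J(0)$, and by (2.9) every minimiser charges $\{B_w>c\}$.

If (2.6) failed, $\max_k|\Delta X_k|$ would tend to $0$ in probability along a subsequence. The number of steps in a given compact subset of $\Xi$ would then vanish with probability tending to one. This number is at most $C\sum_kD_k$, so it is bounded in $L_2$. Thus $n^{Q_N}\to0$ along the subsequence, contradicting (1). ∎

*Proof of Theorem 2.2(3).* If (J) fails, (2.6) excludes convergence to $Q^a$. If (J) holds and (V) fails, apply Proposition 2.3 with $O=\{0<t<1,\ \underline v<A<\overline v\}$. For small $\varepsilon\ne0$, the sequence $(R^\varepsilon_N)$ is nearly optimal, and $R^\varepsilon\ne Q^a$.

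Now assume (J) and (V). Let $(Q_N)$ be nearly optimal, and write $\mathbb E=\mathbb E_{Q_N}$. By (1) and (2), $\mathcal E_N(Q_N)/N\to\mathcal J(0)$ and $n^{Q_N}\to0$. So (2.5) gives
$$\mathbb E\sum\nolimits_kD_k\mathbf 1_{\{|\Delta Y_k|>\delta\}}\to0\quad\text{for all }\delta>0.\tag{2.10}$$
Write $A_k,w_k$ for the values at $(t_k,X_k)$, and put
$$e_k:=\mathbb E[(\Delta Y_k)^2\mid\mathcal F_k]-A_k/N .$$
By (2.2), (2.10) and Lemma 2.1(2),
$$\mathbb E\sum\nolimits_ke_k\to0,\qquad\mathbb E\sum\nolimits_kw_ke_k\to0.\tag{2.11}$$

By (V) and continuity, either $\underline v=\overline v$, or $A\ge\overline v$ everywhere, or $A\le\underline v$ everywhere. Put $\xi_k=\mathbf 1_{\{e_k>0\}}$ in the first two cases and $\xi_k=-\mathbf 1_{\{e_k<0\}}$ in the third. For small $\varepsilon>0$, let $g_k=w_k+\varepsilon\xi_k$.

The sign of $\xi_k$ ensures that the maximum defining $\Lambda(g_k)$ is attained at $v(A_k)$. Taylor's formula at $w_k$ therefore gives
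$$\Lambda(g_k)=\tfrac12g_kA_k-F(A_k)+\tfrac14\varepsilon^2A_k^2\xi_k^2+O(\varepsilon^3).\tag{2.12}$$
Lemma 2.4 with $\theta_k=\frac12g_k(\Delta Y_k)^2$ yields
$$\mathcal J(0)+o(1)\ge\tfrac12\,\mathbb E\sum\nolimits_kg_ke_k+\mathcal J(0)-C\varepsilon^2 .$$
By (2.11), $\limsup_N\mathbb E\sum_k\xi_ke_k\le2C\varepsilon$, and $\varepsilon$ is arbitrary. The product $\xi_ke_k$ is $e_k^+$ in the first two cases and $e_k^-$ in the third. Using (2.11) again, we obtain
$$\mathbb E\sum\nolimits_k|e_k|\to0.\tag{2.13}$$

As $X$ is a martingale, (2.1) shows that $\mathbb E[\Delta Y_k\mid\mathcal F_k]=-\mathbb E[B_{\kappa\circ\phi}(X_k,X_{k+1})\mid\mathcal F_k]$. With (2.2), (2.10) and (2.13), this gives
$$\mathbb E\sum\nolimits_k\Big|\mathbb E[\Delta Y_k\mid\mathcal F_k]+\frac{\kappa(Y_k)A_k}{2N}\Big|\to0.\tag{2.14}$$

We conclude by the diffusion approximation theorem [10, Th. 7.4.1], with time as an extra coordinate. It states that processes whose maximal jumps vanish in $L_2$ converge to the solution of a well-posed martingale problem with continuous coefficients, provided that their compensators and predictable variations have vanishing jumps and approach the time integrals of those coefficients. These hypotheses follow from (2.10), (2.13) and (2.14). So $Y$ converges to the diffusion with variance $A$ and drift $-\kappa A/2$. This is $\phi(S)$ under $Q^a$. ∎

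## 3. Semistatic Indifference Valuation with Many Dates

A semistatic strategy has gain
$$G=\sum\nolimits_kH_k\Delta X_k+\sum\nolimits_{k=1}^N\big(f_k(X_k)-\mu_{t_k}(f_k)\big).$$
Here $H_k$ is a bounded continuous function of $X_1,\dots,X_k$, and $f_k$ is continuous with linear growth. For a risk aversion $\alpha>0$ and a claim $\Psi\in C_b(I^N)$, put
$$u_\Psi(x):=\sup_G\inf_{P\in\mathcal P_N}\mathbb E_P\big[-e^{-\alpha(x+G-\Psi)}\big].$$
The indifference prices are
$$p^{\rm sell}_{N,\alpha}(\Psi):=\inf\{x:u_\Psi(x)\ge u_0(0)\},\qquad p^{\rm buy}_{N,\alpha}(\Psi):=-p^{\rm sell}_{N,\alpha}(-\Psi).$$
They satisfy
$$p^{\rm sell}_{N,\alpha}(\Psi)=\max_{Q\in\mathcal M_N}\big(\mathbb E_Q\Psi-\gamma_N(Q)/\alpha\big).\tag{3.1}$$
This is Owari's formula [19, Section 3]. His moment assumption excludes lognormal priors, so we include a short proof in Section 3.2.

Let $\mathrm{BL}_N$ be the set of claims with $|\Psi|\le1$ that are $1$-Lipschitz for the maximum norm. The distance to local volatility pricing is
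$$\operatorname{err}_N(\alpha):=\sup_{\Psi\in\mathrm{BL}_N}\big|p^{\rm sell}_{N,\alpha}(\Psi)-\mathbb E^a\Psi\big| .$$
By symmetry it is the same for buying prices. Our main result is the following.

**Theorem 3.1 (Local volatility criterion).**

1. *We have $\operatorname{err}_N(\alpha_N)\to0$ for all sequences $\alpha_N=o(N)$ if and only if (J) and (V) hold.*
2. *Suppose (J) fails, and let $\Psi_N:=1\wedge\max_k|\Delta X_k|$. Then $\mathbb E^a\Psi_N\to0$ and $\sup_{P\in\mathcal P_N}\mathbb E_P\Psi_N\to0$. Nevertheless, for every sequence $\alpha_N=o(N)$,*
$$\liminf_Np^{\rm buy}_{N,\alpha_N}(\Psi_N)>0 .$$
3. *Suppose (J) holds. There is a Lipschitz simple claim whose bid–ask spread stays away from zero whenever $\liminf_N\alpha_N/N>0$. If (V) fails, there is such a claim whose spread stays away from zero for some sequence $\alpha_N=o(N)$.*

In particular, if $\underline v=\overline v$, then (J) is necessary and sufficient at each fixed risk aversion. As for the choice of priors, drift uncertainty plays no role in the criterion. Given (J), volatility uncertainty is harmless exactly when the interior of the band misses the market's local variance.

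**Corollary 3.2 (Bachelier beliefs).** *Condition (J) holds for every market $A$ if and only if $\phi$ is affine.*

*Proof.* If $\phi$ is affine, then $B_1=\overline v\,c$, and (J) follows from $w<1/\overline v$. Conversely, take $A$ constant and let it tend to infinity. Then (J) gives $B_1\le\overline v\,c$. Adding this inequality at $(x,x')$ and at $(x',x)$ gives
$$(x'-x)\int_x^{x'}\phi'^2\le\Big(\int_x^{x'}\phi'\Big)^2 .$$
This forces equality in the Cauchy–Schwarz inequality, so $\phi'$ is constant. ∎

**Example 3.3 (Black–Scholes case).** Let $\phi=\log$ and $\underline v=\overline v=\sigma^2$. Suppose the smile is flat, so that $A\equiv\sigma_{\rm imp}^2$. With $y=\log(x'/x)$, condition (J) reads
$$\big(1-\sigma^2/\sigma_{\rm imp}^2\big)(e^y-1-y)\le y^2/2\quad\text{for all }y\in\mathbb R .$$
This holds exactly when $\sigma_{\rm imp}\le\sigma$. In that case the indifference prices converge to Black–Scholes prices at the implied volatility. If $\sigma_{\rm imp}>\sigma$, by however little, they do not. The inequality then fails only for large positive $y$, so every limiting jump measure contains large upward jumps.

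**Remark 3.4 (Scope).** When (J) fails, Theorem 2.2 identifies the limiting jump measures as minimisers of $\mathcal J$. If $\underline v=\overline v$, strict convexity also determines the remaining variance $A_n$ uniquely. We do not claim that the prices converge to those of a single model in this case. Nor do we treat utilities other than the exponential.

### 3.1 Ramifications

By Theorem 3.1(3), a spread opens when $\alpha$ is of order $N$. We compute it under strict versions of the two conditions:
$$B_w+\delta D\le c\quad\text{for some }\delta>0,\tag{J+}$$
$$\underline v=\overline v,\quad\text{or}\quad\inf A>\overline v,\quad\text{or}\quad\sup A<\underline v.\tag{V+}$$
Condition (J+) always holds for affine $\phi$. For any $\phi$, both conditions hold when $\sup A<\underline v$.

**Theorem 3.5 (Bid–ask spread).** *Assume (J+) and (V+). For a simple claim $\Psi$ with gamma process $\Gamma_t$, let*
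$$\mathcal V(\Psi):=\mathbb E^a\int_0^1a(t,S_t)^2\operatorname{Var}^a(\Gamma_t\mid S_t)\,dt .$$
*Then, as $\ell\downarrow0$,*
$$\limsup_N\Big|p^{\rm sell}_{N,\ell N}(\Psi)-\mathbb E^a\Psi-\frac\ell4\mathcal V(\Psi)\Big|=o(\ell).$$
*The same holds for the buying price, with $-\mathcal V(\Psi)$ in place of $\mathcal V(\Psi)$.*

The coefficient depends only on the market. It measures the part of the gamma that no portfolio of vanilla options can offset.

Above the scale $N$, the beliefs cease to matter altogether. The next result needs neither (J) nor (V).

**Theorem 3.6 (Model-free regime).** *Let $\Psi$ be a bounded continuous function of the prices at finitely many dyadic dates. If $\alpha_N/N\to\infty$, then*
$$\max_{Q\in\mathcal M_N}\mathbb E_Q\Psi-p^{\rm sell}_{N,\alpha_N}(\Psi)\to0 .$$

### 3.2 Proofs of Theorems 3.1, 3.5 and 3.6

*Proof of (3.1).* Let $\Pi_N$ be the compact convex set of all couplings of $\mu_{t_1},\dots,\mu_{t_N}$. Write $H\bullet X=\sum_kH_k\Delta X_k$. Consider
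$$\mathbb E_Q[\Psi-g-H\bullet X]+\log\mathbb E_Pe^g,\qquad g\in C_b(I^N).$$
This is concave and continuous in $(Q,P)\in\Pi_N\times\mathcal P_N$, and convex in $(g,H)$. Its infimum over $(g,H)$ is $\mathbb E_Q\Psi-\mathcal E(Q|P)$ if $Q\in\mathcal M_N$, and $-\infty$ otherwise. The minimax theorem gives
$$m(\Psi):=\max_{Q\in\mathcal M_N}\big(\mathbb E_Q\Psi-\mathcal E_N(Q)\big)=\inf_{g,H}\Big\{\max_{Q\in\Pi_N}\mathbb E_Q[\Psi-g-H\bullet X]+\log\max_{P\in\mathcal P_N}\mathbb E_Pe^g\Big\}.$$
By Kantorovich duality [16], a continuous function $\Phi$ of linear growth is dominated by $\max_{\Pi_N}\mathbb E_Q\Phi+\varepsilon$ plus the gain of a static position. Applying this to $\Phi=\Psi-g-H\bullet X$ shows that
$$\inf_G\sup_{P\in\mathcal P_N}\log\mathbb E_Pe^{\Psi-G}\le m(\Psi).$$
The reverse inequality follows from the Donsker–Varadhan inequality, since $\mathbb E_QG=0$ on $\mathcal M_N$. Hence $u_\Psi(x)=-\exp(m(\alpha\Psi)-\alpha x)$, and (3.1) follows. ∎

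Comparing a maximiser $Q$ in (3.1) with a minimiser $Q^*_N$ of $\mathcal E_N$, we find
$$\gamma_N(Q)\le2\alpha\|\Psi\|_\infty,\qquad\mathbb E_{Q_N^*}\Psi\le p^{\rm sell}_{N,\alpha}(\Psi)\le\mathbb E_Q\Psi.\tag{3.2}$$

*Proof of Theorem 3.1.* Assume (J) and (V), let $\alpha_N=o(N)$, and take any claims in $\mathrm{BL}_N$. By (3.2), their selling prices lie between their expectations under two nearly optimal sequences. Both sequences converge to $Q^a$ by Theorem 2.2(3). Weak convergence is uniform over bounded Lipschitz functionals, so $\operatorname{err}_N(\alpha_N)\to0$. The converse in (1) follows from (2) and (3).

For (2), note that $\max_k|Y_k|$ is tight and $\max_k|\Delta Y_k|\to0$ in probability, both under $Q^a$ and uniformly over $\mathcal P_N$. This gives the first two limits. By (3.2) for $-\Psi_N$, the buying price is at least $\mathbb E_{Q_N}\Psi_N$ for a nearly optimal sequence $(Q_N)$. Now use (2.6).

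For (3), take $\Psi$ and $T$ from the last part of Proposition 2.3. Under (J) we have $\min\mathcal J=\mathcal J(0)$, so $\gamma_N(R^{\pm\varepsilon}_N)\le N(C\varepsilon^2+o(1))$. By (3.1),
$$p^{\rm sell}_{N,\alpha_N}(\Psi)-p^{\rm buy}_{N,\alpha_N}(\Psi)\ge\varepsilon\int_{\mathcal O}T\Gamma-\frac{\gamma_N(R_N^\varepsilon)+\gamma_N(R_N^{-\varepsilon})}{\alpha_N}.$$
If $\liminf_N\alpha_N/N>0$, the right-hand side has a positive lower limit for small $\varepsilon>0$. If (V) fails, choose $T$ supported where $\underline v<A<\overline v$. The numerator is then $o(N)$, so the fraction tends to zero for some $\alpha_N=o(N)$. ∎

*Proof of Theorem 3.5.* **Lower bound.** Insert $R^\ell_N$ from Proposition 2.3 into (3.1). For each admissible $T$,
$$\liminf_Np^{\rm sell}_{N,\ell N}(\Psi)\ge\mathbb E^a\Psi+\ell\big(\tfrac12\langle\zeta,\Gamma\rangle-\tfrac14\|\zeta\|^2\big)-O(\ell^2),$$
where $\zeta=T/(a^2\varrho)$ and the scalar product is that of $L_2(\mathcal O,a^2\varrho)$.

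A function is orthogonal to all such $\zeta$ exactly when it does not depend on $\mathbf x$. To see necessity, take for $T$ the derivatives of test functions in the coordinates of $\mathbf x$. The projection of $\Gamma$ on these functions is $\mathbb E^a[\Gamma_t\mid S_t]$. The conditional variance vanishes for $t<\tau_1$ and for $t>\tau_d$. Hence the supremum of the bracket over $T$ is $\frac14\mathcal V(\Psi)$.

**Upper bound.** The function $\hat\Gamma:=\Gamma/\phi'^2$ is regular between fixing dates, and $f_t=-\frac12A\hat\Gamma$. Define $B_{\hat\Gamma}$ with the past fixings held constant. Once the grid contains the fixing dates, the change in the value of the claim over the $k$th step is
$$f_x(t_k,\mathbf x,X_k)\Delta X_k+B_{\hat\Gamma}(t_k,X_k,X_{k+1})-\frac{A_k\hat\Gamma_k}{2N}+O\Big(\frac{|\Delta Y_k|}N+\frac1{N^2}\Big).$$
Fix $g\in C_c([0,1]\times I)$ and put $\xi:=\hat\Gamma-g$. Summing, and using Lemma 2.1, we get uniformly in $Q\in\mathcal M_N$
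$$\mathbb E_Q\Psi-\mathbb E^a\Psi=\mathbb E_Q\sum\nolimits_k\Big(B_\xi(t_k,X_k,X_{k+1})-\frac{A_k\xi_k}{2N}\Big)+o(1).\tag{3.3}$$

For small $\ell$, condition (J+) gives $B_{w+\ell\xi}\le\lambda c$ with some $\lambda\in(0,1)$. Condition (V+) gives (2.12), with $\ell$ in place of $\varepsilon$, for either sign of $\xi_k$. Apply Lemma 2.4 with $\theta_k=B_{w+\ell\xi}(t_k,X_k,X_{k+1})$. By (3.3), and Lemma 2.1(2) for $w$,
$$\frac{\gamma_N(Q)}N\ge\ell\,(\mathbb E_Q\Psi-\mathbb E^a\Psi)-\frac{\ell^2}{4N}\,\mathbb E_Q\sum\nolimits_kA_k^2\xi_k^2-C\ell^3-o(1).$$
For a maximiser $Q=Q_{N,\ell}$ in (3.1), this reads
$$p^{\rm sell}_{N,\ell N}(\Psi)-\mathbb E^a\Psi\le\frac\ell4\,\mathbb E_{Q_{N,\ell}}\Big[\frac1N\sum\nolimits_kA_k^2\xi_k^2\Big]+C\ell^2+o(1).$$

By (3.2), $\gamma_N(Q_{N,\ell})\le C\ell N$. So by Theorem 2.2(3), $Q_{N,\ell}$ converges to $Q^a$ along every sequence with $N\to\infty$ and $\ell\to0$. Therefore
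$$\limsup_{\ell\downarrow0}\limsup_N\frac{p^{\rm sell}_{N,\ell N}(\Psi)-\mathbb E^a\Psi}\ell\le\frac14\,\mathbb E^a\int_0^1A(t,S_t)^2\big(\hat\Gamma_t-g(t,S_t)\big)^2dt .$$
The infimum of the right-hand side over $g$ is $\frac14\mathcal V(\Psi)$. For the buying price, replace $\Psi$ by $-\Psi$. ∎

*Proof of Theorem 3.6.* The upper bounds $\overline p_N:=\max_{\mathcal M_N}\mathbb E_Q\Psi$ decrease in $N$. By (3.1), it suffices to find, for each $\varepsilon>0$, a martingale law $R$ with marginals $(\mu_t)$ such that
$$\mathbb E_R\Psi\ge\lim\nolimits_N\overline p_N-C\varepsilon,\qquad\mathcal E_N(R_N)=O(N),$$
with $C$ depending only on $\Psi$.

**Step 1: smoothing an extremal model.** Let $Q^M\in\mathcal M_M$ attain $\overline p_M$. Realise it on Wiener space, with $X_k$ a function of the first $k$ Brownian increments. Conditional expectations of $X_M$ then give a continuous martingale $Z^M$ interpolating it. Put $Z:=Z^M+W/M$, with $W$ an independent Brownian motion.

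The call prices of $Z^M$ increase in time and agree with $\mathsf C$ on the grid. So the call prices $\mathsf C^Z$ of $Z$ tend to $\mathsf C$ uniformly as $M\to\infty$. By Doob's inequality, as in Lemma 2.1, there is a compact interval $K\subset I$ whose exit time $\zeta$ for $Z$ satisfies $\mathbb P(\zeta\le1)\le\varepsilon$ for all large $M$.

Fix a dyadic $\tau>0$ before the first fixing date. For $\delta<\tau$, let $(s,r)$ be independent of $(Z^M,W)$, with a smooth density $j$ compactly supported in $(0,\delta)\times(-\delta,\delta)$. For $t\in[\tau,1]$, put $\hat Z_t:=Z_{t-s}+r$. Say that $\hat Z$ is *alive* before the time $t^*:=\zeta+s$.

Let $\rho^0(t,x)$ be the density of $\hat Z_t$ on $\{t<t^*\}$. Let $m^0(t,x)$ be the density of the measure $\mathbb E[\mathbf 1_{\{t<t^*,\,\hat Z_t\in dx\}}\,d\langle\hat Z\rangle_t]$. Both are convolutions with $j$, so they are smooth. They vanish outside the $\delta$-neighbourhood of $K$. By Tanaka's formula,
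$$\rho^0\le\partial_{xx}(\mathsf C^Z*j),\qquad m^0\le2\,\partial_t(\mathsf C^Z*j).$$
Choose $\delta$ small and then $M$ large. As $\mathsf C_{xx}=\rho$ and $2\mathsf C_t=a\rho$ are continuous and positive, we obtain $(1-\varepsilon)\rho^0<\rho$ and $(1-\varepsilon)m^0<a\rho$ on $[\tau,1]\times I$. Hence
$$\bar a:=\frac{a\rho-(1-\varepsilon)m^0}{\rho-(1-\varepsilon)\rho^0}$$
is the variance of a regular model without jumps on $[\tau,1]$.

**Step 2: restoring the marginals.** Define $R$ as follows. Run $Q^a$ until $\tau$. If $S_\tau=x$, then with probability $(1-\varepsilon)\rho^0(\tau,x)/\rho(\tau,x)$, draw $(s,r,Z^M,W)$ conditionally on $\{\hat Z_\tau=x,\ \tau<t^*\}$, and follow $\hat Z$ while it is alive. Otherwise, and also after $t^*$, follow the diffusion with variance $\bar a$, driven by a new Brownian motion.

This is a martingale. By Itô's formula, its marginals $\pi_t$ satisfy
$$\partial_t\pi=\tfrac12\big[(1-\varepsilon)m^0+\bar a\,(\pi-(1-\varepsilon)\rho^0)\big]_{xx}\quad\text{on }[\tau,1].$$
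So does $\rho$. The difference solves the forward equation for $\bar a$ and vanishes at $\tau$. By (P2), $\pi_t=\mu_t$.

The path follows $\hat Z$ on all of $[\tau,1]$ with probability at least $1-2\varepsilon$. At each fixing date $t$, we have $\mathbb E(\hat Z_t-Z_t^M)^2\le C(\delta+1/M)$, because $t\mapsto\int x^2d\mu_t$ is Lipschitz. The payoff is uniformly continuous near $K^d$. So for small $\delta$ and large $M$,
$$\mathbb E_R\Psi\ge\overline p_M-C\varepsilon\ge\lim\nolimits_N\overline p_N-C\varepsilon .$$

**Step 3: the entropy.** Constants may now depend on $R$. Let $\mathcal G_k$ be generated by the history up to $t_k$, by $(s,r,Z^M)$ if these have been drawn, and by $t^*\mathbf 1_{\{t_k<t^*\le t_{k+1}\}}$. Given $\mathcal G_k$, the increment $\Delta Y_k$ has a density bounded by $\beta_k\sqrt N$, where:

- $\beta_k=C$ if the path is not following $\hat Z$ at $t_k$, by (P3);
- $\beta_k=C\,(N(t_{k+1}-t^*))^{-1/2}$ if it leaves $\hat Z$ during the step, again by (P3);
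- $\beta_k=C/q_k$ if it follows $\hat Z$ throughout the step, because of the Gaussian increment of $W/M$. Here $q_k$ is the probability of this event given the history and $(s,r,Z^M)$.

The time $t^*$ has a bounded density, and $q\log(1/q)\le1$. Hence $\mathbb E\log\beta_k\le C$.

Let $P\in\mathcal P_N$ have independent increments $\Delta Y_k\sim\mathcal N(\underline b/N,\overline v/N)$. Conditioning on $\mathcal G_k$ instead of $\mathcal F_k$ can only increase the mean relative entropy of a step. So, by Lemma 2.1(1),
$$\mathcal E(R_N|P)\le\sum\nolimits_k\big(\mathbb E\log\beta_k+C+CN\,\mathbb E(\Delta Y_k)^2\big)=O(N).\qquad∎$$
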